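\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ntot}{\mathcal{N}_{total}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\DeclareMathOperator{\Vol}{Vol}

\title{H\"older Approximation by Two-Block Transformers:\\
A Short Proof via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

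\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Shi and Liao: a Transformer with two
encoder blocks, softmax attention and sinusoidal positional encodings approximates any
$\alpha$-H\"older function on $[0,1]^d$, $\alpha\in(0,1]$, to uniform accuracy
$\varepsilon$ with $\mathcal{O}(\varepsilon^{-d/\alpha})$ parameters. The original proof
builds an ideal approximant and follows, layer by layer, the errors that the network makes
in imitating it. We show that no such comparison is needed. With the right normalization
the output of the network is itself a convex combination of values of the target, and its
second attention layer computes a soft minimum of the quantity that controls the error.
Jensen's inequality then finishes the proof. We recover the theorem with its exact
architecture and all its constants, and we lower the bound on the weights from
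$\mathcal{O}(\varepsilon^{-2d/\alpha}\log\frac1\varepsilon)$ to
$\mathcal{O}(\varepsilon^{-3d/(2\alpha)})$. Short proofs of the accompanying results on
manifolds and on regression are included.
\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} underlie most large models for language and vision, and it is
natural to ask which functions they can represent and at what cost. Universal approximation
was proved first \cite{yun}, and rates for approximation and regression followed
\cite{gurevych,takakura,havrilla,laisun}. Such rates are often obtained by replacing the
softmax or by leaving most of the work to the feed-forward layers. Shi and Liao
\cite[Theorem 1]{shiliao} proved that softmax attention can do this work itself: two
encoder blocks with $\mathcal{O}(\varepsilon^{-d/\alpha})$ parameters approximate an
$\alpha$-H\"older function $g$ on $[0,1]^d$ within $\varepsilon$. Their other three
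theorems extend this result to manifolds and apply it to regression.

Their proof has two stages. The first approximates $g$ by an ideal partition of unity
(POU), made of normalized Gaussians around centers $\bc_1,\dots,\bc_P$. The second shows
that a Transformer nearly computes this POU. The second stage is the long one, because a
softmax cannot select a single token. The data meant for one token leak into all the
others, and the resulting errors are estimated, partly removed by a ReLU layer, and carried
through the next softmax.

We leave the leakage in place. It mixes the squared distances $\|\bx-\bc_h\|^2$ and the
values $g(\bc_h)$ with the \emph{same} weights $w_{jh}$, and these weights can be made to
sum to one over $h$. The network then computes exactly
\begin{equation}\label{eq:idea}
 \hat g_T(\bx)=\sum_{j,h}\gamma_j\,w_{jh}\,g(\bc_h),\qquad
 \gamma_j=\frac{e^{-\mu s_j}}{\sum_l e^{-\mu s_l}},\qquad
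 s_j=\sum_h w_{jh}\|\bx-\bc_h\|^2,
\end{equation}
where $\mu$ is large. If $C_H$ is the H\"older constant, Jensen's inequality bounds the
error by $C_H(\sum_j\gamma_js_j)^{\alpha/2}$. The sum in this bound is a soft minimum of
the $s_j$, so it is small as soon as one $s_j$ is small. We use this observation as
follows.

\begin{itemize}
\item \textbf{A Second-Moment Lemma.} Lemma~\ref{lem:pou} gives an explicit two-block
Transformer whose output is a POU with nearly minimal second moment. Its proof uses no
outside result.
\item \textbf{The Approximation Theorem.} Theorem~\ref{thm:cube} follows from the lemma in
a few lines. It contains \cite[Theorem 1]{shiliao}, constants included, and has smaller
weights.
\item \textbf{Manifolds and Regression.} The same lemma, with Markov's inequality in place
of Jensen's, treats manifolds (Theorem~\ref{thm:manifold}). The regression rates follow by
a standard covering argument (Theorems~\ref{thm:gencube} and~\ref{thm:genmanifold}).
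\end{itemize}

Section~\ref{sec:arch} fixes the architecture. Sections~\ref{sec:cube}
and~\ref{sec:manifold} state the results for cubes and manifolds,
Section~\ref{sec:related} compares them with earlier work, and
Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem consists of
Appendices~\ref{app:lemma} and~\ref{app:cube}. The remaining appendices concern only the
other three theorems.

\paragraph{Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm,
and $\|\cdot\|_\infty$ is the supremum norm. We write $[P]=\{1,\dots,P\}$, $\be_i$ for the
standard basis vectors, $\delta_{j,k}$ for the Kronecker delta, and
$\sigma(t)=\max\{t,0\}$, applied entrywise. Sums without a stated range run over $[P]$.

\section{Transformer architecture}\label{sec:arch}

We work with the architecture of \cite{shiliao}, which has no residual connections. The
pre-processing step turns an input $\bx\in[0,1]^m$ into $P$ tokens
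\[
 \bz_j=\delta_{j,1}(\bW_E\bx+\bb_E)+\bm p_j\in\RR^D,\qquad j\in[P].
\]
Every network that we construct uses the same sinusoidal positional encoding as
\cite{shiliao}:
\begin{equation}\label{eq:pe}
 \bm p_j=(\bm 0_{D-2},\bu_j),\qquad
 \bu_j=\Big(\sin\frac{2\pi j}{P},\ \cos\frac{2\pi j}{P}\Big)\quad(j\in\mathbb Z).
\end{equation}
An attention head has matrices $\bQ,\bK\in\RR^{d_k\times D}$ and
$\bV\in\RR^{d_v\times D}$. Its output at token $j$ is
\[
 \sum_k\frac{\exp\langle\bK\bz_k,\bQ\bz_j\rangle}
            {\sum_l\exp\langle\bK\bz_l,\bQ\bz_j\rangle}\,\bV\bz_k .
\]
A multi-head attention (MHA) layer stacks the outputs of $H$ heads and multiplies them by
$\bW^O\in\RR^{D\times Hd_v}$. A feed-forward (FFN) layer applies
$\bz\mapsto\bW^2\sigma(\bW^1\bz+\bb^1)+\bb^2$, with $d_{\rm ff}$ hidden units, to each
token. An encoder block is an MHA layer followed by an FFN layer. The readout is a linear
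functional of the $DP$ entries produced by the last block.

\begin{definition}[Two-Block Transformer Class]
The class $\cT_m(P,M)$ consists of the functions computed by two blocks on $P$ tokens of
dimension $D=m+4$, with all parameters in $[-M,M]$, where
\begin{itemize}
\item the first block has $H=P+2$, $d_k=d_v=2$ and $d_{\rm ff}=2m+8$;
\item the second block has $H=1$, $d_k=d_v=1$ and $d_{\rm ff}=2m+8$.
\end{itemize}
\end{definition}

These are the dimensions prescribed in \cite[Theorems 1 and 3]{shiliao}. As in that paper,
we count zero entries and positional entries as parameters. The pre-processing step then
has $D(m+1+P)$ parameters, the MHA layers have $8D(P+2)$ and $4D$, each FFN layer has
$4D^2+3D$, and the readout has $DP$. The total is
\begin{equation}\label{eq:count}
 \Ntot=10(m+4)P+9m^2+95m+236 .
\end{equation}

\section{Learning on Euclidean domains}\label{sec:cube}

Subsection~\ref{sec:approx} states the lemma and the main theorem.
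Subsection~\ref{sec:gen} gives the consequence for regression.

\subsection{Approximation of H\"older functions on the cube}\label{sec:approx}

Everything that we need to construct is contained in one lemma, proved in
Appendix~\ref{app:lemma}. It places no condition on the positions of the centers.

\begin{lemma}[Transformer POU with Small Second Moment]\label{lem:pou}
Let $\bc_1,\dots,\bc_P\in[0,1]^m$ and $M\ge P^{3/2}$. There are functions
$\beta_1,\dots,\beta_P\ge0$ on $[0,1]^m$ with $\sum_h\beta_h=1$ and the following two
properties.
\begin{enumerate}
\item For all $v_1,\dots,v_P\in[-M,M]$, the function $\sum_hv_h\beta_h$ is computed by a
network in $\cT_m(P,M)$ with the positional encoding \eqref{eq:pe}.
\item For all $\bx\in[0,1]^m$,
\begin{equation}\label{eq:moment}
 \sum_h\beta_h(\bx)\|\bx-\bc_h\|^2\le\min_h\|\bx-\bc_h\|^2+\frac{2mP}{M^3}.
\end{equation}
\end{enumerate}
\end{lemma}

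\begin{theorem}[Approximation on the Cube]\label{thm:cube}
Let $d\in\mathbb N$, $\alpha\in(0,1]$ and $B,C_H>0$. Suppose that $g:[0,1]^d\to[-B,B]$
satisfies $|g(\bx)-g(\by)|\le C_H\|\bx-\by\|^\alpha$, and put
$C_P=d^{d/2}(8C_H)^{d/\alpha}$. For every $\varepsilon\in(0,1/e]$ there is a network
$\hat g_T\in\cT_d(P,M)$ with the positional encoding \eqref{eq:pe} such that
\[
 \|\hat g_T-g\|_\infty\le\varepsilon,\qquad
 P\le\max\{1,\,C_P\varepsilon^{-d/\alpha}\},\qquad
 M=\max\{P^{3/2},B\}.
\]
In particular, if $C_P\varepsilon^{-d/\alpha}\ge1$, then with
$C_N=10(d+4)C_P+9d^2+95d+236$,
\begin{equation}\label{eq:sizes}
 P\le C_P\varepsilon^{-d/\alpha},\qquad
 \Ntot\le C_N\varepsilon^{-d/\alpha},\qquad
 M\le\max\{1,B,\tfrac34C_P^2\}\,\varepsilon^{-2d/\alpha}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 1]{shiliao}. The condition $C_P\varepsilon^{-d/\alpha}\ge1$ is
implicit there, since a network has at least one token, and the constants $C_P$ and $C_N$
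are the same. The weight bound there is
$\widetilde C_{mag}\,\varepsilon^{-2d/\alpha}\log\frac1\varepsilon$, where
$\widetilde C_{mag}$ is a maximum of three terms. One term is at least $2\max\{1,B\}$, and
another is $C_P^2C_{log}/8$ with $C_{log}\ge\frac{d+2+\alpha}{\alpha}+2\ge6$. Hence
\begin{equation}\label{eq:cmag}
 \widetilde C_{mag}\ge\max\{2,\,2B,\,\tfrac34C_P^2\},
\end{equation}
and \eqref{eq:sizes} implies that bound.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:cube}]
The full argument is in Appendices~\ref{app:lemma} and~\ref{app:cube}.

\textbf{First Block (Averaging):} Head $h$ carries the value $g(\bc_h)$ and a multiple of
the affine function $\|\bx\|^2-\|\bx-\bc_h\|^2$. All heads use the same keys in different
cyclic orders, so each token receives a convex combination of these pairs.

\textbf{Second Block (Soft Minimum):} One head with a constant query turns the averaged
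pairs into \eqref{eq:idea}.

\textbf{Error:} For centers on a grid of covering radius $r$, the second moment
\eqref{eq:moment} is at most $9r^2$. By Jensen's inequality the error is at most
$C_H(3r)^\alpha$.
\end{proof}

\subsection{Generalization analysis}\label{sec:gen}

Let $\cS=\{(\bx_i,y_i)\}_{i=1}^n$ be independent samples from a distribution $\rho$ under
which $|y|\le B$. Put $f_\rho(\bx)=\EE[y\mid\bx]$ and $\|f\|_\rho^2=\EE f(\bx)^2$. Given a
class $\cT$, let $f_\cS$ be a measurably chosen minimizer of
$\sum_{i=1}^n(f(\bx_i)-y_i)^2$ over $\cT$, and let $\pi_B$ denote clipping to $[-B,B]$.
The positional encoding may be trained or frozen at \eqref{eq:pe}.

\begin{theorem}\label{thm:gencube}
Let $g=f_\rho$, $\varepsilon$, $P$ and $M$ be as in Theorem~\ref{thm:cube}. Let
$\cT=\cT_d(P,M_{max})$, where
$M\le M_{max}\le C_0\,\varepsilon^{-2d/\alpha}\log\frac1\varepsilon$. Then
\begin{equation}\label{eq:risk}
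 \EE\|\pi_Bf_\cS-f_\rho\|_\rho^2\le
 C\max\Big\{\varepsilon^2,\ \frac{\varepsilon^{-d/\alpha}\log\frac1\varepsilon}{n}\Big\},
\end{equation}
where $C$ depends only on $d,\alpha,B,C_H,C_0$. For
$\varepsilon=n^{-\alpha/(2\alpha+d)}\le1/e$, the right side is at most
$Cn^{-2\alpha/(2\alpha+d)}\log n$.
\end{theorem}

The choice $C_0=\widetilde C_{mag}$ gives \cite[Theorem 2]{shiliao}, apart from the
numerical value of $C$, which we do not track. The proof is in Appendix~\ref{app:gen}.

\section{Adaptivity to Riemannian manifolds}\label{sec:manifold}

Let $\cM\subseteq[0,1]^{\bar d}$ be a compact connected $d$-dimensional smooth submanifold
without boundary, with geodesic distance $d_\cM$ and reach $\tau>0$. The reach is the
largest $\tau$ such that every point at distance less than $\tau$ from $\cM$ has a unique
nearest point in $\cM$. Since Lemma~\ref{lem:pou} allows arbitrary centers, we may place
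them on $\cM$.

\begin{theorem}[Approximation on Manifolds]\label{thm:manifold}
Let $\alpha\in(0,1]$ and $B,C_H>0$. Suppose that $g:\cM\to[-B,B]$ satisfies
$|g(\bx)-g(\by)|\le C_Hd_\cM(\bx,\by)^\alpha$, and put
$C_P=3^dd^{d/2}\Vol(\cM)(16C_H)^{d/\alpha}$. For
$0<\varepsilon\le\min\{1/e,\,16C_H(\tau/4)^\alpha\}$ there is a network
$\hat g_T\in\cT_{\bar d}(P,M)$ with the positional encoding \eqref{eq:pe} such that
\[
 \sup_{\cM}|\hat g_T-g|\le\varepsilon,\qquad
 P\le C_P\varepsilon^{-d/\alpha},\qquad
 M=\max\Big\{P^{3/2},\ \frac{2B}{\varepsilon},\
        \bar d\Big(\frac{16C_H}{\varepsilon}\Big)^{2/\alpha}\Big\}.
\]
It has at most $\big(10(\bar d+4)C_P+9\bar d^2+95\bar d+236\big)\varepsilon^{-d/\alpha}$
parameters.
\end{theorem}

The bounds on the length and the parameter count are those of \cite[Theorem 3]{shiliao},
and $M=\mathcal{O}(\varepsilon^{-2d/\alpha})$. Appendix~\ref{app:manifold} gives the proof
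and compares the constants in the weight bounds.

\begin{theorem}\label{thm:genmanifold}
Suppose that $\bx\in\cM$ almost surely, and let $g=f_\rho$, $\varepsilon$, $P$ and $M$ be
as in Theorem~\ref{thm:manifold}. Let $\cT=\cT_{\bar d}(P,M_{max})$, where
$M\le M_{max}\le C_0\,\varepsilon^{-2d/\alpha}\log\frac1\varepsilon$. Then \eqref{eq:risk}
holds with $C$ depending only on $\bar d,d,\alpha,B,C_H,C_0$ and $\Vol(\cM)$.
\end{theorem}

Thus, as in \cite[Theorem 4]{shiliao}, the rate $n^{-2\alpha/(2\alpha+d)}\log n$ is
governed by the intrinsic dimension.

\section{Related work and discussion}\label{sec:related}

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the approximation theorem on the cube. Lemma
numbers in the middle column refer to \cite{shiliao}.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \textbf{Shi and Liao} & \textbf{This paper}\\
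\midrule
Ideal POU, with near and far centers & Lemma 1 & not used\\
Analysis of the first MHA layer & four error bounds (Lemma 5) & one bound on $w_{jh}$\\
Restoring positions and indicator & two heads and Lemma 6 & not used\\
Lipschitz bound for softmax & Lemma 8 & not used\\
Second moment and Jensen & not used & used once\\
\midrule
Size of the weights
 & $\mathcal{O}(\varepsilon^{-2d/\alpha}\log\frac1\varepsilon)$
 & $\mathcal{O}(\varepsilon^{-3d/(2\alpha)})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Softmax POU Constructions.} The closest work is \cite{shiliao}, and our network is
a pruned version of the one built there. The embedding, the use of one rotated head per
center, the cancellation of $\|\bx\|^2$ and the aggregation by a second attention layer all
come from that paper. We make two changes. Shi and Liao divide the values by the peak
attention weight, so that the intended term has coefficient one. We omit this division, so
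that the coefficients sum to one. We also take the second query from a bias, so that no
positional information has to survive the first block. What we add is the direct analysis
of \eqref{eq:idea} that these changes permit; Table~\ref{tab:compare} lists the steps it
removes. Later work on in-context learning \cite{crosstask} and on operator learning
\cite{operator} again builds an ideal POU first and then implements it by a Transformer.
Normalized distance weights go back to \cite{shepard,moody}, and heads indexed by shifts
appear in \cite{cordonnier}. Liu et al.~\cite{maxaffine} proved universality by letting
attention choose among affine scores, which they supply through a linear layer acting on
the whole sequence.

\textbf{Exact Realization.} De Feo \cite{defeo} deals with leakage in another way, by
making the mixing matrix invertible and undoing it with the output projection. That work
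concerns residual networks whose feed-forward width or depth grows, and it imports its
rates from the theory of shallow networks. Our argument needs no inversion.

\textbf{Classical Tools.} Bounding the error of a positive linear operator by its second
moment is a classical device. See Kac \cite{kac} for Bernstein polynomials of H\"older
functions, and Shisha and Mond \cite{shisha} for general operators. The comparison of a
soft minimum with the minimum is also standard. The statistical argument in
Appendix~\ref{app:gen} is the usual one for least squares \cite{gyorfi}, and the two
geometric facts used for manifolds are due to Niyogi, Smale and Weinberger \cite{nsw}.

\section{Conclusion}\label{sec:conclusion}

The approximation theorem of Shi and Liao follows from one second-moment estimate for the
network itself. The argument depends on scores and values being averaged with the same
weights. It would be interesting to know whether it also shortens the two-level
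constructions of \cite{crosstask,operator}.

\appendix
\section*{Appendix}

Section~\ref{app:lemma} proves the lemma, Section~\ref{app:approx} the approximation
theorems, and Section~\ref{app:gen} the regression bounds.

\section{Proof of the preliminary result}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pou}]
Embed the input as $\bz_j=(\delta_{j,1}\bx,\ \delta_{j,1},\ 0,\ \bu_j)$.

\textbf{Step 1: The First Block Averages.}
The function
\[
 T_h(\bx)=\frac{M}{2m}\big(\|\bx\|^2-\|\bx-\bc_h\|^2\big)
         =\frac{M}{2m}\big(2\langle\bc_h,\bx\rangle-\|\bc_h\|^2\big)
\]
is affine with coefficients in $[-M,M]$, and $\bu_k\mapsto\bu_{k+h-1}$ is a rotation. So
for each $h\in[P]$ there are matrices with entries in $[-M,M]$ such that
\[
 \bQ^h\bz_j=M\bu_j,\qquad
 \bK^h\bz_k=M\bu_{k+h-1},\qquad
 \bV^h\bz_k=\delta_{k,1}\big(T_h(\bx),\,v_h\big).
\]
The keys of head $h$ are a permutation of $M\bu_1,\dots,M\bu_P$. Only token $1$ can have a
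nonzero value, and its key is $M\bu_h$. Hence the output of head $h$ at token $j$ is
$w_{jh}(T_h(\bx),v_h)$, where
\[
 w_{jh}=\frac{\exp(M^2\langle\bu_h,\bu_j\rangle)}{\sum_l\exp(M^2\langle\bu_l,\bu_j\rangle)},
 \qquad\text{so that}\qquad \sum_hw_{jh}=1 .
\]
Set the two remaining heads to zero, and let $\bW^O$ add the heads into the first two
coordinates. Take the FFN layer $\bz\mapsto\sigma(\bz)-\sigma(-\bz)+\be_3=\bz+\be_3$, which
has $2D$ hidden units. Token $j$ leaves the block as
\[
 \Big(\frac{M}{2m}\big(\|\bx\|^2-s_j\big),\ \sum_hw_{jh}v_h,\ 1,\ 0,\dots,0\Big),
 \qquad s_j=\sum_hw_{jh}\|\bx-\bc_h\|^2 .
\]

\textbf{Step 2: The Second Block Takes a Soft Minimum.}
Take $\bQ=M\be_3^\top$, $\bK=M\be_1^\top$, $\bV=\be_2^\top$ and $\bW^O=\be_1$. Let the FFN
layer be the identity $\sigma(\bz)-\sigma(-\bz)$, and read out the first coordinate of the
first token. Every query gives token $j$ the score $\mu(\|\bx\|^2-s_j)$, where
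$\mu=M^3/(2m)$. The term $\|\bx\|^2$ cancels in the softmax, so the output is
$\sum_hv_h\beta_h(\bx)$ with
\[
 \beta_h(\bx)=\sum_j\gamma_jw_{jh},\qquad
 \gamma_j=\frac{e^{-\mu s_j}}{\sum_le^{-\mu s_l}} .
\]
The $\beta_h$ are nonnegative, sum to one, and do not depend on the $v_h$. Since $M\ge1$,
all parameters lie in $[-M,M]$. This proves the first property.

\textbf{Step 3: The Second Moment.}
Let $s_*=\min_js_j$. Since $\gamma_j\le e^{-\mu(s_j-s_*)}$ and $te^{-\mu t}\le1/(2\mu)$,
\[
 \sum_h\beta_h(\bx)\|\bx-\bc_h\|^2=\sum_j\gamma_js_j
 =s_*+\sum_j\gamma_j(s_j-s_*)\le s_*+\frac{mP}{M^3}.
\]
For distinct $j,h\in[P]$ we have $\|\bu_j-\bu_h\|\ge2\sin(\pi/P)\ge4/P$. Also
$M^2/P^2\ge M^{2/3}\ge\frac23\log M$. Keeping only the term $l=j$ in the denominator of
$w_{jh}$ gives
\[
 w_{jh}\le e^{-M^2\|\bu_j-\bu_h\|^2/2}\le e^{-8M^2/P^2}\le M^{-3}.
\]
As $\|\bx-\bc_h\|^2\le m$, it follows that $s_*\le s_j\le\|\bx-\bc_j\|^2+mP/M^3$ for every
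$j$. This proves \eqref{eq:moment}.
\end{proof}

\section{Proof of approximation results in Theorems~\ref{thm:cube}
and~\ref{thm:manifold}}\label{app:approx}

\subsection{Approximation on the cube}\label{app:cube}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Put $r=(\varepsilon/(8C_H))^{1/\alpha}$ and
$N=\lceil\sqrt d/(2r)\rceil\le\max\{1,\sqrt d/r\}$. Cut $[0,1]^d$ into
$P=N^d\le\max\{1,C_P\varepsilon^{-d/\alpha}\}$ equal cubes with midpoints $\bc_h$. Apply
Lemma~\ref{lem:pou} with $M=\max\{P^{3/2},B\}$, and let
$\hat g_T=\sum_hg(\bc_h)\beta_h$. Since $M\ge P\ge N$, the right side of
\eqref{eq:moment} is at most $d/(4N^2)+2d/N^2\le9r^2$. Jensen's inequality for the concave
function $t\mapsto t^{\alpha/2}$ gives
\[
 |\hat g_T(\bx)-g(\bx)|
 \le C_H\sum_h\beta_h(\bx)\|\bx-\bc_h\|^\alpha
 \le C_H(9r^2)^{\alpha/2}\le\frac{3\varepsilon}{8}.
\]
The bounds \eqref{eq:sizes} follow from \eqref{eq:count}, from $\varepsilon\le1$, and from
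$P^{3/2}\le\frac34P^2$ for $P\ge2$.
\end{proof}

\subsection{Approximation on manifolds}\label{app:manifold}

We use two facts from \cite[Proposition 6.3 and Lemma 5.3]{nsw}. Let $\bx,\by\in\cM$.
\begin{enumerate}
\item[(a)] If $t=\|\bx-\by\|\le\tau/2$, then
$d_\cM(\bx,\by)\le\tau-\tau\sqrt{1-2t/\tau}\le2t$.
\item[(b)] For $0<t<\tau/2$, the part of $\cM$ at Euclidean distance less than $t$ from
$\bx$ has volume at least $(1-t^2/(4\tau^2))^{d/2}$ times that of a ball of radius $t$ in
$\RR^d$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
\textbf{Step 1: Centers.}
Put $r=(\varepsilon/(16C_H))^{1/\alpha}\le\tau/4$. Let $\{\bc_h\}$ be a maximal subset of
$\cM$ with pairwise Euclidean distances at least $r$. Every point of $\cM$ is within $r$
of a center, and the open balls of radius $r/2$ around the centers are disjoint. A ball of
radius $r/2$ in $\RR^d$ contains a cube of side $r/\sqrt d$, so by (b) each of these balls
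meets $\cM$ in volume at least $(r/(3\sqrt d))^d$. The number of centers therefore
satisfies $P\le3^dd^{d/2}\Vol(\cM)r^{-d}=C_P\varepsilon^{-d/\alpha}$, and
\eqref{eq:count} gives the parameter count.

\textbf{Step 2: Error.}
Apply Lemma~\ref{lem:pou} with $m=\bar d$ and
$M=\max\{P^{3/2},2B/\varepsilon,\bar d/r^2\}$, and let $\hat g_T=\sum_hg(\bc_h)\beta_h$.
Fix $\bx\in\cM$. If $\|\bx-\bc_h\|\le2r$, then (a) gives
$|g(\bx)-g(\bc_h)|\le C_H(4r)^\alpha\le\varepsilon/4$. The quantity
$\|\bx-\bc_h\|^2-\min_l\|\bx-\bc_l\|^2$ is always nonnegative, and it exceeds $3r^2$ for
all the other centers. By \eqref{eq:moment} and Markov's inequality, these have total
weight at most
\[
 \frac{2\bar dP}{3r^2M^3}\le\frac{\varepsilon}{3B},
 \qquad\text{because}\qquad
 M^3\ge P\cdot\frac{2B}{\varepsilon}\cdot\frac{\bar d}{r^2}.
\]
Hence $|\hat g_T(\bx)-g(\bx)|\le\varepsilon/4+2\varepsilon/3<\varepsilon$.
\end{proof}

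The constant $\widetilde C_{mag}$ of \cite[Theorem 3]{shiliao} satisfies \eqref{eq:cmag}
and is also at least $2\bar d(16C_H)^{2/\alpha}(\log(4BC_P)+1+d/\alpha)$. If $4BC_P\ge1$,
each of the three terms defining $M$ is therefore at most
$\widetilde C_{mag}\,\varepsilon^{-2d/\alpha}$, and we recover the weight bound stated
there. The inequality $4BC_P\ge1$ is used tacitly in the proof of \cite[Lemma 3]{shiliao},
where $\log\frac1\varepsilon$ is factored out, and it can be arranged by enlarging $B$. We
need it only for this comparison of constants.

\section{Proof of generalization results in Theorems~\ref{thm:gencube}
and~\ref{thm:genmanifold}}\label{app:gen}

\subsection{A net for the Transformer class}

\begin{lemma}[Covering Bound]\label{lem:cover}
Let $M\ge1$, $\Lambda=2M\Ntot$ and $\eta\in(0,1]$. In the supremum norm, $\cT_m(P,M)$ has
an $\eta$-net with at most $(\Lambda^{112}/\eta)^{\Ntot}$ elements.
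\end{lemma}

\begin{proof}
Say that an array has \emph{order} $p$ if, for every $\bx\in[0,1]^m$, its entries are
bounded by $\Lambda^p$ and are $\Lambda^p$-Lipschitz functions on the parameter cube
$[-M,M]^{\Ntot}$ with the supremum norm. The input and the parameters have order $1$.
Every matrix product in the network has inner dimension at most $\Lambda/2$, so factors of
orders $p$ and $q$ give order $p+q+1$. Adding a parameter raises the order by at most one.
ReLU preserves the order. So does softmax, because each of its coordinates $a$ lies in
$[0,1]$ and has a gradient of $\ell_1$ norm $2a(1-a)\le1$.

The initial tokens thus have order $5$. If a block receives order $p$, its scores have
order $2p+5$, its heads $3p+8$, its MHA output $3p+10$ and its FFN output $3p+16$. The two
blocks give orders $31$ and $109$, and the readout gives $111$. Finally, for
$\delta=\eta\Lambda^{-111}$ the interval $[-M,M]$ has a $\delta$-net with
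$\lceil M/\delta\rceil\le\Lambda^{112}/\eta$ points. Use this net in every coordinate.
\end{proof}

\subsection{Learning rates of the least-squares estimator}

\begin{proof}[Proof of Theorems~\ref{thm:gencube} and~\ref{thm:genmanifold}]
Put $\ell_f(\bx,y)=(f(\bx)-y)^2-(f_\rho(\bx)-y)^2$, whose mean is
$\|f-f_\rho\|_\rho^2$, and let
\[
 \Delta_f=\|f-f_\rho\|_\rho^2-\frac2n\sum_{i=1}^n\ell_f(\bx_i,y_i).
\]
Fix $f$ with $|f|\le B$. Then $|\ell_f|\le4B^2$ and $\EE\ell_f^2\le16B^2\,\EE\ell_f$. Take
$\lambda=1/(32B^2)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get
$\EE e^{-\lambda\ell_f}\le e^{-\lambda\EE\ell_f/2}$, and independence gives
$\EE e^{n\lambda\Delta_f/2}\le1$. By Jensen's inequality, the maximum of $\Delta_f$ over
any $J$ such functions has mean at most $64B^2(\log J)/n$.

Apply this to the clipped elements of the net in Lemma~\ref{lem:cover}, with
$\eta=\varepsilon^2$ and $\Lambda=2M_{max}\Ntot$. Clipping does not increase distances,
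and $|\Delta_f-\Delta_{f'}|\le12B\|f-f'\|_\infty$ when $|f|,|f'|\le B$. Therefore
\[
 \EE\,\Delta_{\pi_Bf_\cS}\le
 12B\varepsilon^2+\frac{64B^2\Ntot}{n}\log\frac{\Lambda^{112}}{\varepsilon^2}.
\]
Let $\hat g_T\in\cT$ be the approximant of $f_\rho$ from Theorem~\ref{thm:cube}
or~\ref{thm:manifold}. The empirical loss of $\pi_Bf_\cS$ is at most that of $f_\cS$,
which is at most that of $\hat g_T$. Hence
\[
 \EE\|\pi_Bf_\cS-f_\rho\|_\rho^2
 \le\EE\,\Delta_{\pi_Bf_\cS}+2\|\hat g_T-f_\rho\|_\rho^2
 \le(2+12B)\varepsilon^2+\frac{64B^2\Ntot}{n}\log\frac{\Lambda^{112}}{\varepsilon^2}.
\]
Here $\Ntot=\mathcal{O}(\varepsilon^{-d/\alpha})$ and
$\log\Lambda=\mathcal{O}(\log\frac1\varepsilon)$, with constants depending only on the
quantities listed in the theorems. This is \eqref{eq:risk}.
\end{proof}

\end{document}
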